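# A SHORT CONVERGENCE PROOF FOR THE REGULARIZING LEVENBERG–MARQUARDT SCHEME IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Jin's convergence theorem for the regularizing Levenberg–Marquardt scheme. The setting is that of the original theorem: a uniformly convex and uniformly smooth solution space, a smooth data space, and a continuously differentiable operator satisfying the tangential cone condition with constant $\eta<1/3$ on a Bregman ball that contains the initial guess. The range of parameters is also unchanged. Each step is a Bregman projection, and both convergence and stability follow by testing the projection at points on the line through a solution and an iterate. No estimate of the regularization parameters is needed. The two arguments of the distance defining the ball must be interchanged relative to the original statement, and an example shows that this correction is necessary.

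**Key words.** Nonlinear inverse problems, Levenberg–Marquardt scheme, Bregman projection, discrepancy principle, convergence

**AMS subject classifications.** 65J15, 65J20, 47J06

## 1. Introduction

We are concerned with the stable solution of an ill-posed equation

$$F(x)=y \tag{1.1}$$

from noisy data, where $F:D(F)\subset\mathcal X\to\mathcal Y$ acts between real Banach spaces. The regularizing Levenberg–Marquardt scheme applies Tikhonov regularization to successive linearizations of (1.1). At each step the parameter $\alpha_n$ is chosen so that the linearized residual is a fixed fraction of the current residual.

The scheme is due to Hanke [4] in Hilbert spaces. Jin [7, Theorem 4.3] extended it to uniformly convex and uniformly smooth $\mathcal X$ and smooth $\mathcal Y$. Under the tangential cone condition, he showed that it stops after $O(1+|\log\delta|)$ steps at noise level $\delta$, and that its output converges as $\delta\to0$. Later work treats general convex penalties [8, 11, 12], which we do not consider, and Hölder stability assumptions [6].

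Most of the work in [7] concerns the parameters $\alpha_n$. Their existence is derived from the continuity and monotonicity of the Tikhonov residual, and the same route is taken in [6]. Convergence for exact data comes from sums of residuals weighted by $1/\alpha_n$, following [5]. Stability is obtained by extracting weak limits of minimizers, upgrading them to strong limits, and proving that the $\alpha_n$ converge.

The work closest to ours is that of Leitão, Margotti and Svaiter [9]. They view a step in Hilbert space as the projection onto a level set of the linearized residual; see [10, 11] for related methods in Banach spaces. The proofs in [9] nevertheless rely on the weighted sums, on weak limits, and on limits of the parameters.

We work with the projections alone. The parameter $\alpha_n$ disappears after Lemma 3.2, and the rest depends on the fact that a solution $x^\dagger$ satisfies the constraint defining each level set with a fixed margin. This margin is used in two ways.

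- A point slightly beyond $x^\dagger$, on the line from the iterate $x_m$, belongs to all earlier level sets. This gives the Cauchy property.
- A point slightly moved from an iterate towards $x^\dagger$ belongs to the level set for nearby data. This gives stability.

The first device is modelled on the proof of Raik's theorem that a sequence in Hilbert space converges if it is Fejér monotone with respect to a set with interior points ([13], [2, Proposition 5.10]). That theorem does not apply here, since the intersection of our level sets may have empty interior, and our test point has to depend on $m$. The second device combines Robinson's use of a Slater point [15] with the usual addition of two variational inequalities; for general stability results on Bregman projections see [14]. The residual estimate in Lemma 3.3 comes from [4], and the final limiting argument is a compressed form of the one in [5]. All of these steps are proved below.

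One correction to [7] is required. The ball printed there is $\{x:\Delta_p(x,x^\dagger)\le\rho\}$, whereas the quantity that decreases along the iteration is $\Delta_p(x^\dagger,x)$. We use the ball defined by the latter, as in [6]. Remark 4.4 shows that the literal statement is false, and that our proof also covers the printed ball whenever the iterates stay in it.

Section 2 contains the facts we need about Bregman distances. Section 3 describes the scheme and shows that it is well defined and terminates. Section 4 proves convergence.

## 2. Preliminaries

Let $\mathcal X$ be uniformly convex and uniformly smooth, let $1<p<\infty$, and let $1/p+1/q=1$. We use the following textbook facts [3].

- On a smooth Banach space, $\|\cdot\|^p/p$ is Gâteaux differentiable. Its derivative is the duality mapping $J=J_p$, which satisfies $\|Jx\|=\|x\|^{p-1}$ and $\langle Jx,x\rangle=\|x\|^p$.
- A uniformly convex space is reflexive, and $\|\cdot\|^p$ is strictly convex on it.
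- On a uniformly smooth space, $J$ is norm-to-norm continuous.

The Bregman distance $\Delta=\Delta_p$ is $\Delta(z,x)=\frac1p\|z\|^p-\frac1p\|x\|^p-\langle Jx,z-x\rangle$. By Young's inequality,

$$\Delta(z,x)=\tfrac1p\|z\|^p+\tfrac1q\|x\|^p-\langle Jx,z\rangle\ \ge\ \tfrac1p\|z\|^p+\tfrac1q\|x\|^p-\|x\|^{p-1}\|z\|\ \ge\ 0. \tag{2.1}$$

Thus $\Delta$ is continuous, coercive in each variable, and strictly convex in the first. In particular it vanishes only when $z=x$. Expanding the definition gives

$$\Delta(z,x)-\Delta(z,u)=\Delta(u,x)+\langle Ju-Jx,\,z-u\rangle . \tag{2.2}$$

The left side of (2.2) is therefore *affine in $z$*. Taking $z=x$ yields

$$\langle Ju-Jx,\,u-x\rangle=\Delta(u,x)+\Delta(x,u). \tag{2.3}$$

A continuous, coercive, strictly convex function has exactly one minimizer on each nonempty closed convex set $C\subset\mathcal X$. The minimizer $u$ of $\Delta(\cdot,x)$ on $C$ is the *Bregman projection* of $x$ onto $C$ (see [1]). Its first-order condition is

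$$\langle Ju-Jx,\,z-u\rangle\ge0\qquad(z\in C), \tag{2.4}$$

and (2.2) then gives

$$\Delta(z,u)\le\Delta(z,x)\qquad(z\in C). \tag{2.5}$$

The next fact is well known (cf. [16]). We include its proof for completeness.

**Lemma 2.1.** *If $\{z_k\}$ and $\{x_k\}$ are bounded in $\mathcal X$ and $\Delta(z_k,x_k)\to0$, then $\|z_k-x_k\|\to0$.*

*Proof.* It suffices to consider subsequences along which $\|z_k\|\to a$ and $\|x_k\|\to b$. By (2.1) and the equality case of Young's inequality, $a=b$ and $\langle Jx_k,z_k\rangle\to a^p$. If $a=0$ we are done. Otherwise the normalized vectors $\hat z_k,\hat x_k$ satisfy $\|\hat z_k+\hat x_k\|\ge\langle J\hat x_k,\hat z_k+\hat x_k\rangle\to2$. Uniform convexity gives $\hat z_k-\hat x_k\to0$, and hence $z_k-x_k\to0$. $\square$

## 3. The method

The following hypotheses are in force for the rest of the paper.

**Assumption 3.1.**

(a) $\mathcal X$ is uniformly convex and uniformly smooth, $\mathcal Y$ is smooth, and $1<p,r<\infty$.

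(b) $F$ is Fréchet differentiable, and $F':D(F)\to L(\mathcal X,\mathcal Y)$ is continuous.

(c) There are a solution $x^\dagger$ of (1.1) and a number $\rho>0$ such that

$$B:=\{x\in\mathcal X:\Delta(x^\dagger,x)\le\rho\}$$

is contained in $D(F)$ and contains the initial guess $x_0$. Moreover,

$$\|F(z)-F(x)-F'(x)(z-x)\|\le\eta\|F(z)-F(x)\|\qquad(x,z\in B). \tag{3.1}$$

(d) $0\le\eta<1/3$, $\ \eta<\mu<1-2\eta$, and $\tau>(1+\eta)/(\mu-\eta)$.

The set $B$ is closed and bounded. Condition (d) gives $\tau>1$ and

$$\nu:=\eta+\frac{1+\eta}{\tau}<\mu<1,\qquad \theta:=\frac{\mu+\eta}{1-\eta}\in(0,1).$$

Let $\delta\ge0$ and $\|y^\delta-y\|\le\delta$, and put $x_0^\delta=x_0$. Given $x_n^\delta$, write $R_n^\delta=\|y^\delta-F(x_n^\delta)\|$. If $R_n^\delta\le\tau\delta$, the scheme stops and we set $n_\delta=n$. Otherwise, for $\alpha>0$, let $x(\alpha)$ minimize

$$\frac1r\|y^\delta-F(x_n^\delta)-F'(x_n^\delta)(z-x_n^\delta)\|^r+\alpha\,\Delta(z,x_n^\delta) \tag{3.2}$$

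over $z\in\mathcal X$. The next iterate is $x_{n+1}^\delta=x(\alpha_n)$, where $\alpha_n>0$ solves

$$\|y^\delta-F(x_n^\delta)-F'(x_n^\delta)(x(\alpha)-x_n^\delta)\|=\mu R_n^\delta . \tag{3.3}$$

If the scheme never stops, we set $n_\delta=\infty$. Exact data are included as the case $\delta=0$.

When $R_n^\delta>\tau\delta$, we introduce the relative linearized residual and its level set,

$$\varphi_n^\delta(z)=\frac{\|y^\delta-F(x_n^\delta)-F'(x_n^\delta)(z-x_n^\delta)\|}{R_n^\delta},\qquad C_n^\delta=\{z\in\mathcal X:\varphi_n^\delta(z)\le\mu\}.$$

Since $\varphi_n^\delta$ is the norm of a continuous affine map, $C_n^\delta$ is closed and convex. If $x_n^\delta\in B$, then (3.1) and the triangle inequality give

$$\Big|\,R_n^\delta\,\varphi_n^\delta(z)-\|y^\delta-F(z)\|\,\Big|\le\eta\big(R_n^\delta+\|y^\delta-F(z)\|\big)\qquad(z\in B). \tag{3.4}$$

For a solution $z$ we have $\|y^\delta-F(z)\|\le\delta<R_n^\delta/\tau$. Hence

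$$\varphi_n^\delta(z)\le\nu<\mu\qquad\text{for every solution }z\in B\text{ of (1.1)}. \tag{3.5}$$

**Lemma 3.2.** *Suppose that $x_n^\delta\in B$ and $R_n^\delta>\tau\delta$. Then (3.2) has a unique minimizer for each $\alpha>0$, equation (3.3) has a unique positive root, and $x_{n+1}^\delta$ is the Bregman projection of $x_n^\delta$ onto $C_n^\delta$.*

*Proof.* Write $x,\varphi,C$ for $x_n^\delta,\varphi_n^\delta,C_n^\delta$. The first term $g=\frac1r(R_n^\delta\varphi)^r$ of (3.2) is convex, and it is Gâteaux differentiable because $\mathcal Y$ is smooth. The functional (3.2) is continuous, coercive and strictly convex. So $x(\alpha)$ exists and is the only solution $z$ of

$$g'(z)+\alpha(Jz-Jx)=0. \tag{3.6}$$

By (3.5), $C$ is nonempty. Let $u$ be the Bregman projection of $x$ onto $C$, and put $\xi=Ju-Jx$. Since $\varphi(x)=1>\mu$, we have $u\ne x$, so $\xi\ne0$ by (2.3). By (2.4), $u$ minimizes $\xi$ on $C$. It is therefore not an interior point of $C$, and $\varphi(u)=\mu$. Now (3.5) gives $g(x^\dagger)<g(u)$, so $g'(u)\ne0$ by convexity.

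If $\langle g'(u),h\rangle<0$, then $u+th\in C$ for small $t>0$, and (2.4) gives $\langle\xi,h\rangle\ge0$. A nonzero functional that is nonnegative on this half-space is a negative multiple of $g'(u)$. By (3.6), there is thus exactly one $\alpha>0$ with $x(\alpha)=u$, and this $\alpha$ solves (3.3).

Conversely, let $\alpha>0$ solve (3.3). Then $x(\alpha)\in C$ and $g(x(\alpha))=g(u)$. Comparing the values of (3.2) at these two points gives $\Delta(x(\alpha),x)\le\Delta(u,x)$, so $x(\alpha)=u$. $\square$

**Lemma 3.3.** *For every $\delta\ge0$ the scheme is well defined and its iterates lie in $B$. For $n<n_\delta$,*

$$\Delta(z,x_{n+1}^\delta)\le\Delta(z,x_n^\delta)\quad(z\in C_n^\delta),\qquad\qquad R_{n+1}^\delta\le\theta R_n^\delta . \tag{3.7}$$

*If $\delta>0$, then*

$$n_\delta\le1+\frac{\log\big(1+\|y-F(x_0)\|/\delta\big)}{\log(1/\theta)}. \tag{3.8}$$

*Proof.* Suppose that $x_n^\delta\in B$ and $R_n^\delta>\tau\delta$. Lemma 3.2 and (2.5) give the first inequality in (3.7). By (3.5) we may take $z=x^\dagger$ in it, so $x_{n+1}^\delta\in B$. Then (3.4) with $z=x_{n+1}^\delta$ gives

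$$R_{n+1}^\delta\le\mu R_n^\delta+\eta(R_n^\delta+R_{n+1}^\delta),$$

which is the second inequality. Induction on $n$ proves the first two assertions. Finally, if $\delta>0$, every $n<n_\delta$ satisfies $\delta<R_n^\delta\le\theta^n(\|y-F(x_0)\|+\delta)$. This gives (3.8). $\square$

## 4. Convergence analysis

For $\delta=0$ we omit the superscript, and we denote the stopping index by $n_*\le\infty$.

**Lemma 4.1.** *There is a solution $x_*\in B$ of (1.1) such that either $n_*<\infty$ and $x_{n_*}=x_*$, or $n_*=\infty$ and $x_n\to x_*$.*

*Proof.* If $n_*<\infty$, then $R_{n_*}=0$ and there is nothing to prove. Let $n_*=\infty$. Fix $l<m$ and set

$$z=(1+t)x^\dagger-t\,x_m,\qquad t=\frac{\mu-\nu}{3}.$$

For $n<m$ we have $R_m\le R_n$, so (3.4) gives $\varphi_n(x_m)\le1+2\eta\le2$. As $\varphi_n$ is the norm of an affine map, (3.5) yields

$$\varphi_n(z)\le(1+t)\varphi_n(x^\dagger)+t\varphi_n(x_m)\le\nu+3t=\mu .$$

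Thus $z\in C_n$ for all $n<m$. By (3.7), the affine function $h=\Delta(\cdot,x_l)-\Delta(\cdot,x_m)$ satisfies

$$0\le h(z)=(1+t)h(x^\dagger)-t\,h(x_m).$$

In other words,

$$\Delta(x_m,x_l)\le\frac{1+t}{t}\big(\Delta(x^\dagger,x_l)-\Delta(x^\dagger,x_m)\big).$$

The sequence $\Delta(x^\dagger,x_n)$ is nonnegative and nonincreasing, so the right side tends to zero as $l,m\to\infty$. By Lemma 2.1, $\{x_n\}$ is a Cauchy sequence. Its limit $x_*$ lies in $B$, and $F(x_*)=y$ because $R_n\le\theta^nR_0\to0$. $\square$

Below, limits as $\delta\to0$ are taken along an arbitrary sequence of noise levels and corresponding data.

**Lemma 4.2.** *For each integer $0\le n\le n_*$, we have $n\le n_\delta$ for small $\delta$, and $x_n^\delta\to x_n$ as $\delta\to0$.*

*Proof.* The case $n=0$ is clear. Suppose that the assertion holds for some $n<n_*$. Then $R_n^\delta\to R_n>0$, so $n+1\le n_\delta$ for small $\delta$. Since $F$ and $F'$ are continuous and $B$ is bounded,

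$$\varepsilon:=\sup_B|\varphi_n^\delta-\varphi_n|\to0,\qquad\text{and hence}\qquad s:=\frac{\varepsilon}{\varepsilon+\mu-\nu}\to0 .$$

The number $s\in[0,1)$ is chosen so that $(1-s)(\mu+\varepsilon)+s\nu=\mu$.

Write $u=x_{n+1}$ and $u^\delta=x_{n+1}^\delta$. Both points lie in $B$, so $\varphi_n^\delta(u)\le\mu+\varepsilon$ and $\varphi_n(u^\delta)\le\mu+\varepsilon$. Convexity and (3.5) give

$$u+s(x^\dagger-u)\in C_n^\delta,\qquad u^\delta+s(x^\dagger-u^\delta)\in C_n .$$

Insert these points into (2.4) for the projections $u^\delta$ and $u$, respectively. With $M=4\sup_{x\in B}\|x\|^p$, we obtain

$$\begin{aligned}
\langle Ju^\delta-Jx_n^\delta,\,u^\delta-u\rangle&\le s\,\langle Ju^\delta-Jx_n^\delta,\,x^\dagger-u\rangle\le Ms,\\
\langle Ju-Jx_n,\,u-u^\delta\rangle&\le s\,\langle Ju-Jx_n,\,x^\dagger-u^\delta\rangle\le Ms .
\end{aligned}$$

Adding these inequalities and using (2.3) gives

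$$\Delta(u^\delta,u)\le\langle Ju^\delta-Ju,\,u^\delta-u\rangle\le2Ms+\|Jx_n^\delta-Jx_n\|\,\|u^\delta-u\|.$$

The right side tends to zero, because $J$ is continuous and $B$ is bounded. By Lemma 2.1, $u^\delta\to u$. $\square$

We can now prove the main theorem of [7], with the ball oriented as in Assumption 3.1(c).

**Theorem 4.3.** *Under Assumption 3.1, the regularizing Levenberg–Marquardt scheme is well defined. For $\delta>0$ it stops after $n_\delta=O(1+|\log\delta|)$ steps. As $\delta\to0$, the output $x_{n_\delta}^\delta$ converges in norm to a solution $x_*\in B$ of (1.1), which does not depend on the choice of the noisy data. If $x^\dagger$ is the only solution in $B$, then $x_{n_\delta}^\delta\to x^\dagger$.*

*Proof.* The first two assertions are contained in Lemma 3.3. Let $x_*$ be the solution from Lemma 4.1. By (3.5) and (3.7), $\Delta(x_*,x_n^\delta)$ is nonincreasing in $n$ up to $n_\delta$. For each integer $0\le n\le n_*$, Lemma 4.2 therefore gives

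$$\limsup_{\delta\to0}\Delta(x_*,x_{n_\delta}^\delta)\le\lim_{\delta\to0}\Delta(x_*,x_n^\delta)=\Delta(x_*,x_n).$$

By Lemma 4.1, the infimum of the right side over these $n$ is zero. Lemma 2.1 now gives $x_{n_\delta}^\delta\to x_*$. If $x^\dagger$ is the only solution in $B$, then $x_*=x^\dagger$. $\square$

**Remark 4.4 (orientation of the ball).** The statement in [7] has $B'=\{x:\Delta(x,x^\dagger)\le\rho\}$ in place of $B$. The two sets coincide in Hilbert spaces with $p=2$, but in general the theorem fails for $B'$.

To see this, take $\mathcal X=\mathbb R^2$ with the $\ell^3$ norm and $p=3$, so that $J(a,b)=(a|a|,b|b|)$. Let $\mathcal Y=\mathbb R$ and

$$F(a,b)=a+4b,\qquad y=9,\qquad x^\dagger=(-7,4),\qquad x_0=0,\qquad \rho=\Delta(0,x^\dagger)=\tfrac{814}{3}.$$

Then $x_0\in B'$, and (3.1) holds everywhere with $\eta=0$. By (3.6), each $Jx_n^\delta$ is a multiple of $(1,4)$, so each $x_n^\delta$ is a multiple of $w=(1,2)$. Since $F(w)=9$, the stopping rule forces $x_{n_\delta}^\delta\to w$. But (2.1) gives

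$$\Delta(w,x^\dagger)=3+\tfrac{814}{3}+17=\rho+20,$$

so the limit is not in $B'$.

The only obstruction is that the iterates may leave $B'$; the proof in [7] tacitly assumes that they do not. Apart from showing that the iterates stay in $B$, we used only that $B$ is a closed bounded subset of $D(F)$ that contains $x^\dagger$ and on which (3.1) holds. Our proof therefore applies unchanged to $B'$ whenever the iterates, for exact and noisy data, remain in $B'$. This is automatic if $x_0$ is close enough to $x^\dagger$. Indeed, by Lemma 2.1 and the continuity of $\Delta$, the set $B'$ contains $\{x:\Delta(x^\dagger,x)\le\rho'\}$ for some $\rho'>0$, and Lemma 3.3 applies to this smaller ball.
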